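\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cvstable}{\xrightarrow[n\to\infty]{\text{stably}}}
\newcommand{\cvproba}{\xrightarrow[n\to\infty]{\text{prob.}}}
\newcommand{\eqlaw}{\stackrel{\mathrm{law}}{=}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{data}{Data}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

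\begin{document}

\title{Mixed normality of the maximum likelihood estimator\\
for skew Brownian motion:\\
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lejay and Mazzonetto proved that the maximum likelihood estimator (MLE) of the
parameter of a Skew Brownian Motion (SBM) observed at high frequency converges
at rate $n^{1/4}$, stably in law, with a mixed normal limit. We give a short,
self-contained proof of their theorem. It rests on the fact that the likelihood
is a polynomial in the parameter, which may therefore be given complex values.
No central limit theorem, no ergodic theorem and no earlier result on the
approximation of the local time is invoked.
\end{abstract}

Skew diffusions describe particles which meet a partially permeable interface.
The basic example is the Skew Brownian Motion (SBM), whose excursions from~$0$
are Brownian ones and are positive with probability $(1+\theta)/2$
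\cite{harrison,lejay_sbm,walsh}. When one path is sampled with step $1/n$ up to
a fixed time, about $\sqrt n$ observations fall within distance $1/\sqrt n$ of
the interface. They are the ones that inform on $\theta$. One thus expects an
estimation error of order $n^{-1/4}$, with a random variance governed by the
local time.

For $\theta=0$, Lejay, Mordecki and Torres \cite{lmt14} showed that the Maximum
Likelihood Estimator (MLE) behaves in this way, using Jacod's limit theorems for
approximations of the Brownian local time \cite{jacod98}. In \cite{lmt19}, they
extended Jacod's law of large numbers to the SBM and deduced that the MLE is
consistent. Mazzonetto \cite{mazzonetto} then proved the corresponding
functional central limit theorem. Lejay and Mazzonetto \cite[Theorem~1]{lm23}
combined these results with a series inversion theorem \cite{lm22} to obtain the
asymptotic mixed normality of the MLE for every $\theta\in(-1,1)$. We know of no
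other proof for $\theta\neq0$.

In this article, we prove the same theorem from classical properties of the SBM
alone. Let $\Lambda_n$ be the likelihood, and let $S_n$ and $V_n$ be the
normalized score and observed information. We evaluate the likelihood ratio at
an \emph{imaginary} perturbation of the parameter:
\begin{equation}\label{eq:intro}
 Z_n:=\frac{\Lambda_n(\theta+\ii u n^{-1/4})}{\Lambda_n(\theta)}
 =\exp\Big(\ii uS_n+\frac{u^2}{2}V_n+o_{\PP}(1)\Big),\qquad u\in\RR.
\end{equation}
When it is tested against a function of $m$ of the observations, a likelihood
ratio may be replaced by the likelihood ratio of these $m$ observations. This is
an identity between polynomials, so it remains true for complex parameters. For
fixed $m$, the second ratio tends uniformly to $1$. Together with a moment
bound, this shows that $Z_n\to1$ weakly in $L^2$. A second moment computation
gives the limit of $V_n$. The stable convergence of $S_n$ is then read off
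\eqref{eq:intro}, and a deterministic inequality transfers it to the MLE.

Thus the results of \cite{jacod98,lm22,lmt19,mazzonetto} are not needed, and we
do not replace them by a general stable limit theorem for martingales such as
\cite[Theorem~IX.7.28]{js}. These works remain more general than our argument.
For instance, we do not recover the joint fluctuations of the higher derivatives
of the score, which are also described in \cite{lm23}.

Several ideas are borrowed. Proving a central limit theorem through products
$\prod_j(1+\ii ux_j)$ is McLeish's method \cite{mcleish}, and the link between
their weak convergence and stable convergence is in \cite{aldous} and
\cite[Lemma~3.1]{hall}. Deducing the limit law of the score from the behavior of
the information by a change of parameter is an idea from Le Cam's theory, used
in particular by Sweeting \cite{sweeting}. Our contribution is to notice that,
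for the SBM, McLeish's product \emph{is} the likelihood ratio, so that the two
methods merge into one short computation. The convergence of $V_n$ is a special
case of the law of large numbers of \cite{lmt19}. Our direct proof of it keeps
two ingredients from \cite{jacod98,lmt19}, namely a semigroup estimate and a
comparison with the increments of the local time. Finally, the polynomial form
of the likelihood and the approximation of the MLE by one Newton step appear in
\cite{lmt14}.

\bigskip

\textbf{Outline.} Section~\ref{sec:main} contains the statement of the theorem
and the deterministic study of the MLE. In Section~\ref{sec:score}, the theorem
is reduced to the convergence of the score and of its derivative.
Section~\ref{sec:coefficient} deals with the constant in the limit, and the two
convergences are established in Section~\ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
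\section{Main results}\label{sec:main}

Let $B$ be a Brownian motion on a filtered probability space with
$\sigma$-field $\cF$ and filtration $(\cF_t)_{t\geq0}$. The SBM with parameter
$\theta\in[-1,1]$ and starting point $x$ is the unique strong solution of
\begin{equation*}
 X_t=x+B_t+\theta L_t,\qquad t\geq0,
\end{equation*}
where $L$ is the symmetric local time of $X$ at $0$ \cite{harrison}. We write
$\EE^x_\theta$ for the expectation, and simply $\PP_\theta$ and $\EE_\theta$
when $x=0$. Let $\phi_t$ be the density of $\cN(0,t)$, and set $\sgn(0):=1$.
We use three classical properties \cite{harrison,lejay_sbm,walsh}.

\begin{enumerate}[label=(\Alph*)]
\item\label{A} \emph{Markov property and scaling.} Given $\cF_s$, the pair
$(X_{s+t},L_{s+t}-L_s)_{t\geq0}$ is a SBM started from $X_s$ together with its
local time. The pair $(\sqrt nX_{t/n},\sqrt nL_{t/n})_{t\geq0}$ is a SBM started
from $\sqrt n\,x$ together with its local time. In both cases the parameter is
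still $\theta$.
\item\label{B} \emph{Transition density.} It is given by
\begin{equation*}
 p_\theta(t,x,y)=\phi_t(x-y)+\theta\sgn(y)\,\phi_t(|x|+|y|).
\end{equation*}
\item\label{C} \emph{Law of the local time.} The process $|X|$ is a reflected
Brownian motion with reflection term $L$. By Skorokhod's lemma and the
reflection principle,
\begin{equation*}
 L_t\eqlaw\big(\sqrt t\,|G|-|x|\big)^+,\qquad G\sim\cN(0,1).
\end{equation*}
\end{enumerate}

\begin{data}\label{data}
The true parameter $\theta\in(-1,1)$ and the horizon $T>0$ are fixed, and
$X_0=0$. For $n\geq1/T$, the sample is $(X_{t_j})_{0\leq j\leq N}$, where
$t_j:=j/n$ and $N:=\lfloor nT\rfloor$.
\end{data}

The likelihood is
$\Lambda_n(\vartheta):=\prod_{j=1}^Np_\vartheta(1/n,X_{t_{j-1}},X_{t_j})$ for
$\vartheta\in[-1,1]$. We set
\begin{equation}\label{eq:k}
 k_\theta(x,y):=\partial_\theta\log p_\theta(1,x,y)
 =\frac{\sgn(y)\,\phi_1(|x|+|y|)}{p_\theta(1,x,y)}
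 =\frac{\sgn(y)}{\theta\sgn(y)+e^{2(xy)^+}}
\end{equation}
and $\kappa_j:=k_\theta(\sqrt nX_{t_{j-1}},\sqrt nX_{t_j})$, leaving the
dependence on $n$ implicit. Note that
\begin{equation*}
 0<|k_\theta|\leq K:=\frac{1}{1-|\theta|}.
\end{equation*}
The density is affine in the parameter. Hence, for $\theta+h\in[-1,1]$,
\begin{equation}\label{eq:ratio}
 \frac{p_{\theta+h}(t,x,y)}{p_\theta(t,x,y)}
 =1+h\,k_\theta\Big(\frac{x}{\sqrt t},\frac{y}{\sqrt t}\Big)
 \quad\text{and}\quad
 \frac{\Lambda_n(\theta+h)}{\Lambda_n(\theta)}=\prod_{j=1}^N(1+h\kappa_j).
\end{equation}
In particular, $\Lambda_n$ is continuous on $[-1,1]$ and $\log\Lambda_n$ is
strictly concave on $(-1,1)$. So $\Lambda_n$ has a unique maximizer
$\theta_n\in[-1,1]$, which is the MLE, and any critical point of $\log\Lambda_n$
in $(-1,1)$ is equal to $\theta_n$.

\subsection{Asymptotic mixed normality}

Random variables $Y_n$ converge \emph{stably} to $Y$, which is defined on an
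extension of the probability space, if $\EE[Ff(Y_n)]\to\EE[Ff(Y)]$ for all
bounded $\cF$-measurable $F$ and all bounded continuous $f$. By L\'evy's
continuity theorem, it is enough to consider $f(y)=e^{\ii uy}$ with $u\in\RR$.
If in addition $Y'_n\to Y'$ in probability, then $(Y_n,Y_n')\to(Y,Y')$ stably.
Stable convergence is preserved by maps which are almost surely continuous at
the limit. These elementary properties may be found in
\cite[Chapter~3]{hausler}.

With $\mu_\theta(x):=1+\theta\sgn(x)$, we define
\begin{equation*}
 I(\theta):=\iint_{\RR^2}\mu_\theta(x)\,p_\theta(1,x,y)\,k_\theta(x,y)^2\vd x\vd y
 \quad\text{and}\quad s(\theta):=I(\theta)^{-1/2}.
\end{equation*}
We check in Lemma~\ref{lem:one_step} that $0<I(\theta)<\infty$. As
$\partial_\theta k_\theta=-k_\theta^2$, the constant $s(\theta)$ is the same as
in \cite{lm23}.

\begin{theorem}[{Lejay and Mazzonetto \cite[Theorem~1]{lm23}}]\label{thm:main}
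For every $\theta\in(-1,1)$ and every $T>0$, under $\PP_\theta$,
\begin{equation*}
 n^{1/4}(\theta_n-\theta)\cvstable s(\theta)\frac{H}{\sqrt{L_T}},
\end{equation*}
where $H\sim\cN(0,1)$ is independent of $\cF$.
\end{theorem}

The proof is given in Section~\ref{sec:score}.

\subsection{Expansion of the MLE}\label{sec:expansion}

The results of this subsection hold path by path. One Newton step for the
likelihood equation, started from $\theta$, is
\begin{equation*}
 \sd_{0,n}:=\sum_{j=1}^N\kappa_j\Big/\sum_{j=1}^N\kappa_j^2 .
\end{equation*}

\begin{lemma}\label{lem:newton}
If $|\sd_{0,n}|\leq1/(6K)$, then
$|\theta_n-\theta-\sd_{0,n}|\leq6K\,\sd_{0,n}^2$.
\end{lemma}

\begin{proof}
Write $d:=\sd_{0,n}$. By \eqref{eq:ratio}, the derivative of $\log\Lambda_n$ at
$\theta+h$ is
\begin{equation*}
 \sum_{j}\frac{\kappa_j}{1+h\kappa_j}=\big(d-h+\rho(h)\big)\sum_j\kappa_j^2,
 \quad\text{where}\quad
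 \rho(h):=\frac{h^2}{\sum_j\kappa_j^2}\sum_j\frac{\kappa_j^3}{1+h\kappa_j}.
\end{equation*}
If $|h|\leq1/(3K)$, then $|\theta+h|<1$ and $|1+h\kappa_j|\geq2/3$, so that
\begin{equation}\label{eq:rho}
 |\rho(h)|\leq\tfrac32K|h|^2\leq\tfrac12|h|.
\end{equation}
Therefore $d-h+\rho(h)$ is nonnegative at $h=-2|d|$ and nonpositive at $h=2|d|$.
It vanishes at some $h$ with $|h|\leq2|d|$. Then $\theta_n=\theta+h$ and
$|h-d|=|\rho(h)|\leq6Kd^2$.
\end{proof}

Theorem~\ref{thm:main} requires nothing more about the MLE. As a by-product,
\eqref{eq:rho} also gives the first series expansion of \cite[Theorem~2]{lm23},
on an explicit event whose probability tends to $1$ (see
Section~\ref{sec:score}).

\begin{proposition}\label{prop:series}
For $m\geq2$, let $\sd_{m,n}:=(-1)^m\sum_j\kappa_j^{m+1}/\sum_j\kappa_j^2$. Let
$\sD_{1,n}:=1$ and
\begin{equation*}
 \sD_{q,n}:=\sum_{m=2}^q\sd_{m,n}
 \sum_{\substack{q_1+\dots+q_m=q\\q_1,\dots,q_m\geq1}}
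 \sD_{q_1,n}\cdots\sD_{q_m,n}\quad\text{for }q\geq2.
\end{equation*}
If $|\sd_{0,n}|<1/(6K)$, then
$\theta_n=\theta+\sum_{q\geq1}\sD_{q,n}\,\sd_{0,n}^q$, and the series converges
absolutely.
\end{proposition}

\begin{proof}
The bound \eqref{eq:rho} is valid for complex $h$. By Rouch\'e's theorem, for
complex $z$ with $|z|<1/(6K)$, the equation $h=z+\rho(h)$ has exactly one root
$h(z)$ in the disk $|h|<1/(3K)$, and this root is simple. Thus $h(z)$ is
holomorphic in $z$, and $h(0)=0$. Since $\rho(h)=\sum_{m\geq2}\sd_{m,n}h^m$,
comparing powers of $z$ shows that its Taylor coefficients are the $\sD_{q,n}$.
By the previous proof, $h(\sd_{0,n})=\theta_n-\theta$.
\end{proof}

\begin{remark}
Some condition on $\sd_{0,n}$ is needed. When $N=1$, every term of the series is
equal to $1/\kappa_1$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotics of the score and of its derivative}\label{sec:score}

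By \eqref{eq:ratio}, the score and the observed information at $\theta$, once
normalized, are
\begin{equation*}
 S_n:=\frac{1}{n^{1/4}}\sum_{j=1}^N\kappa_j
 \quad\text{and}\quad
 V_n:=\frac{1}{n^{1/2}}\sum_{j=1}^N\kappa_j^2 .
\end{equation*}
The next proposition is proved in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:score}
Under $\PP_\theta$, with $H\sim\cN(0,1)$ independent of $\cF$,
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $V_n\cvproba I(\theta)L_T$;
\item $S_n\cvstable\sqrt{I(\theta)L_T}\,H$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:score}, the pair $(S_n,V_n)$ converges stably. By
\ref{C}, $L_T>0$ almost surely. Hence
\begin{equation*}
 n^{1/4}\sd_{0,n}=\frac{S_n}{V_n}\cvstable s(\theta)\frac{H}{\sqrt{L_T}}.
\end{equation*}
In particular, $\sd_{0,n}$ and $n^{1/4}\sd_{0,n}^2$ tend to $0$ in probability.
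By Lemma~\ref{lem:newton}, so does $n^{1/4}(\theta_n-\theta)-n^{1/4}\sd_{0,n}$.
\end{proof}

\paragraph*{A statistical consequence.}
For fixed $u\in\RR$, expanding the logarithm in \eqref{eq:ratio} gives, as
$n\to\infty$,
\begin{equation*}
 \log\frac{\Lambda_n(\theta+un^{-1/4})}{\Lambda_n(\theta)}
 =uS_n-\frac{u^2}{2}V_n+O(n^{-1/4}V_n).
\end{equation*}
So Proposition~\ref{prop:score} also shows that the model is locally
asymptotically mixed normal at each $\theta\in(-1,1)$. For $\theta=0$, this is
in \cite{lmt14}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The limiting coefficient}\label{sec:coefficient}

The following lemma identifies $I(\theta)$ as the mean information per unit of
local time.

\begin{lemma}\label{lem:one_step}
For $x\in\RR$ and $q\in\{1,2\}$,
\begin{equation}\label{eq:decay}
 \EE^x_\theta[k_\theta(x,X_1)^2]\leq Ke^{-x^2/2}
 \quad\text{and}\quad
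 \EE^x_\theta[L_1^q]\leq e^{-x^2/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:means}
 \int_\RR\EE^x_\theta[k_\theta(x,X_1)^2]\,\mu_\theta(x)\vd x=I(\theta)\in(0,\infty)
 \quad\text{and}\quad
 \int_\RR\EE^x_\theta[L_1]\,\mu_\theta(x)\vd x=1.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:k} and \ref{C}, the two expectations in \eqref{eq:decay} are
\begin{equation*}
 \int_\RR|k_\theta(x,y)|\,\phi_1(|x|+|y|)\vd y
 \quad\text{and}\quad
 \int_\RR|y|^q\,\phi_1(|x|+|y|)\vd y.
\end{equation*}
The bounds follow from $\phi_1(|x|+|y|)\leq e^{-x^2/2}\phi_1(y)$. The first
equality in \eqref{eq:means} is the definition of $I(\theta)$. Its integrand is
positive, and integrable by \eqref{eq:decay}. Finally, $\EE_\theta^x[L_1]$ is
even in $x$, so the last integral is
$\int_\RR\EE[(|G|-|x|)^+]\vd x=\EE[G^2]=1$.
\end{proof}

\begin{remark}
The order of magnitude of $s(\theta)$ found in \cite{lm23} is visible on these
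formulas. Indeed, $I(\theta)$ is the integral of $\mu_\theta(x)|k_\theta(x,y)|$
against $\phi_1(|x|+|y|)\vd x\vd y$, a measure which gives mass $1/\sqrt{2\pi}$
to each quadrant. The integrand equals $(1\pm\theta)/(1\mp\theta)$ on the two
quadrants where $xy<0$, and it lies in $(0,1]$ on the other two. Hence
\begin{equation*}
 (\pi/8)^{1/4}\sqrt{1-\theta^2}\leq s(\theta)\leq(\pi/2)^{1/4}\sqrt{1-\theta^2}.
\end{equation*}
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the two convergences}\label{sec:proofs}

It remains to prove Proposition~\ref{prop:score}. Both items use the next lemma,
in which
\begin{equation*}
 U_j:=\kappa_j^2-I(\theta)\sqrt n\,(L_{t_j}-L_{t_{j-1}}).
\end{equation*}
The variables $\kappa_j$ and $U_j$ are $\cF_{t_j}$-measurable.

\begin{lemma}\label{lem:cond}
There is a constant $C$, depending only on $\theta$, such that for all $n$ and
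all $0\leq i<j$,
\begin{align}
 \EE_\theta\big[\kappa_j^2+|U_j|+U_j^2\bigm|\cF_{t_i}\big]&\leq\frac{C}{\sqrt{j-i}},
 \label{eq:size}\\
 \big|\EE_\theta[U_j\mid\cF_{t_i}]\big|&\leq\frac{C}{j-i}.
 \label{eq:centered}
\end{align}
\end{lemma}

\begin{proof}
By scaling, we may take $n=1$. By the Markov property, each of the two
conditional expectations has the form $\EE_\theta[g(X_{j-1})\mid\cF_i]$, with
respectively
\begin{equation*}
 g(x)=\EE^x_\theta\big[\kappa_1^2+|U_1|+U_1^2\big]
 \quad\text{and}\quad g(x)=\EE_\theta^x[U_1].
\end{equation*}
We have $|U_1|\leq\kappa_1^2+I(\theta)L_1$ and
$U_1^2\leq K^2\kappa_1^2+I(\theta)^2L_1^2$. In both cases, \eqref{eq:decay} thus
gives $|g(x)|\leq ce^{-x^2/2}$, where $c$ depends only on $\theta$. This settles
the case $j=i+1$.

Otherwise, let $t:=j-i-1$, so that $t\geq1$ and $t\geq(j-i)/2$. The function
$\phi_t$ is even and $|\phi_t'|\leq1/(t\sqrt{2\pi e})\leq1/(2t)$. By \ref{B},
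\begin{multline*}
 |p_\theta(t,x,y)-\phi_t(x)\mu_\theta(y)|\\
 \leq|\phi_t(x-y)-\phi_t(x)|+\big|\phi_t(|x|+|y|)-\phi_t(|x|)\big|
 \leq\frac{|y|}{t}.
\end{multline*}
We integrate against $g(y)$, with $x=X_i$, and use $\phi_t\leq1/\sqrt t$:
\begin{equation*}
 \big|\EE_\theta[g(X_{j-1})\mid\cF_i]\big|
 \leq\frac{1}{\sqrt t}\Big|\int_\RR g(y)\mu_\theta(y)\vd y\Big|+\frac{2c}{t}.
\end{equation*}
This proves \eqref{eq:size}. For $g(x)=\EE_\theta^x[U_1]$, the integral vanishes
by \eqref{eq:means}, which proves \eqref{eq:centered}.
\end{proof}

\subsection{Item (i): the observed information}

For $1\leq i<j$, we condition on $\cF_{t_i}$ and apply \eqref{eq:centered}, then
\eqref{eq:size}:
\begin{equation*}
 |\EE_\theta[U_iU_j]|\leq\frac{C}{j-i}\,\EE_\theta[|U_i|]
 \leq\frac{C^2}{(j-i)\sqrt i}.
\end{equation*}
Also $\EE_\theta[U_i^2]\leq C/\sqrt i$. Since
$V_n-I(\theta)L_{t_N}=n^{-1/2}\sum_{j=1}^NU_j$, we obtain
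\begin{equation*}
 \EE_\theta\big[(V_n-I(\theta)L_{t_N})^2\big]
 \leq\frac1n\sum_{i=1}^N\frac{C}{\sqrt i}\Big(1+2C\sum_{q=1}^N\frac1q\Big)
 =O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation*}
As $L$ is continuous, $L_{t_N}\to L_T$ almost surely, and Item~(i) follows.
\qed

\subsection{Item (ii): the score}

Fix $u\in\RR$. By \eqref{eq:ratio}, the likelihood ratio is a polynomial in $h$.
Its value at $h=\ii un^{-1/4}$ is
\begin{equation*}
 Z_n:=\prod_{j=1}^N\big(1+\ii un^{-1/4}\kappa_j\big).
\end{equation*}

\paragraph*{Step 1: $Z_n$ is bounded in $L^2$.}
We follow Kac's moment method (see \cite{fitzsimmons}). Expand
$|Z_n|^2=\prod_j(1+u^2n^{-1/2}\kappa_j^2)$, and apply \eqref{eq:size} to the
factors of each term, from the last to the first. This gives
\begin{equation*}
 \EE_\theta[|Z_n|^2]\leq\sum_{m\geq0}\ \sum_{0=j_0<j_1<\dots<j_m\leq N}\
 \prod_{l=1}^m\frac{Cu^2}{\sqrt{n(j_l-j_{l-1})}}.
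\end{equation*}
Let $\lambda>0$. We multiply each term by $e^{\lambda(T-j_m/n)}\geq1$ and let
the gaps $j_l-j_{l-1}$ range over all positive integers. Since
\begin{equation*}
 \sum_{q\geq1}\frac{e^{-\lambda q/n}}{\sqrt{nq}}
 \leq\int_0^\infty\frac{e^{-\lambda t}}{\sqrt t}\vd t=\sqrt{\pi/\lambda},
\end{equation*}
we get
$\EE_\theta[|Z_n|^2]\leq e^{\lambda T}\sum_{m\geq0}\big(Cu^2\sqrt{\pi/\lambda}\big)^m$.
This bound does not depend on $n$, and it is finite for $\lambda$ large enough.

\paragraph*{Step 2: $Z_n$ converges weakly to $1$.}
We claim that
\begin{equation}\label{eq:weak}
 \EE_\theta[FZ_n]\xrightarrow[n\to\infty]{}\EE_\theta[F]
 \quad\text{for every }F\in L^2(\cF).
\end{equation}
The variable $Z_n$ is measurable with respect to $\cG:=\sigma(X_s,\,0<s\leq T)$,
so we may replace $F$ by $\EE_\theta[F\mid\cG]$. By Step~1, it is then enough to
consider a dense subset of $L^2(\cG)$. We take $F=f(X_{s_1},\dots,X_{s_m})$,
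with $f$ bounded and continuous and $0<s_1<\dots<s_m\leq T$.

Let $r_0:=0$ and $r_l:=\lfloor ns_l\rfloor/n$. These are observation times, and
$r_0<r_1<\dots<r_m$ for $n$ large. Set
\begin{equation*}
 F_n:=f(X_{r_1},\dots,X_{r_m})\quad\text{and}\quad
 \widetilde\kappa_l:=k_\theta\Big(\frac{X_{r_{l-1}}}{\sqrt{r_l-r_{l-1}}},
 \frac{X_{r_l}}{\sqrt{r_l-r_{l-1}}}\Big).
\end{equation*}
For real $h$ with $|\theta+h|<1$, we can compute $\EE_{\theta+h}[F_n]$ either
from the density of the whole sample or from the density of
$(X_{r_1},\dots,X_{r_m})$. By \eqref{eq:ratio}, this yields
\begin{equation}\label{eq:key}
 \EE_\theta\Big[F_n\prod_{j=1}^N(1+h\kappa_j)\Big]
 =\EE_\theta\Big[F_n\prod_{l=1}^m(1+h\widetilde\kappa_l)\Big].
\end{equation}
Both sides are polynomials in $h$, so \eqref{eq:key} holds for every complex
$h$. With $h=\ii un^{-1/4}$ and $|\widetilde\kappa_l|\leq K$, it gives
\begin{equation*}
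 \big|\EE_\theta[F_nZ_n]-\EE_\theta[F_n]\big|
 \leq\|f\|_\infty\Big(\big(1+K|u|n^{-1/4}\big)^m-1\Big)\xrightarrow[n\to\infty]{}0.
\end{equation*}
The paths of $X$ are continuous, so $F_n\to F$ in $L^2$. By Step~1,
$\EE_\theta[(F-F_n)Z_n]\to0$, and \eqref{eq:weak} follows.

\paragraph*{Step 3: conclusion.}
For real $x$, write $\log(1+\ii x)=\ii x+x^2/2+R(x)$. Then $R(0)=0$ and
$R'(x)=-\ii x^2/(1+\ii x)$, so $|R(x)|\leq|x|^3$. Taking $x=un^{-1/4}\kappa_j$
and summing over $j$, we find
\begin{equation*}
 W_n:=\frac{e^{\ii uS_n}}{Z_n}=\exp\Big(-\frac{u^2}{2}V_n-R_n\Big)
 \quad\text{with}\quad|R_n|\leq K|u|^3n^{-1/4}V_n.
\end{equation*}
By Item~(i), $W_n$ converges in probability to $W:=\exp(-u^2I(\theta)L_T/2)$.
As $|Z_n|\geq1$, we have $|W_n|\leq1$, and the convergence also holds in $L^2$.
For bounded $\cF$-measurable $F$, Steps~1 and~2 now give
\begin{equation*}
 \EE_\theta[Fe^{\ii uS_n}]
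 =\EE_\theta[F(W_n-W)Z_n]+\EE_\theta[FWZ_n]
 \xrightarrow[n\to\infty]{}\EE_\theta[FW].
\end{equation*}
The limit is equal to $\EE\big[F\exp\big(\ii u\sqrt{I(\theta)L_T}\,H\big)\big]$.
This proves Item~(ii), and completes the proof of Theorem~\ref{thm:main}.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
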